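# Thresholded Graph Recovery with Hubs: A Phase Transition for Well-Conditioned Gaussian Models on Preferential Attachment Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding an estimated precision matrix recovers the significant edges of a Gaussian graphical model once all off-diagonal entries are estimated well. The usual guarantees need more samples than the largest degree, so they say little about scale-free graphs. In this paper, we determine the minimax sample size for this task on preferential attachment graphs with $d$ vertices and at least two edges per new vertex. The accuracy $\varepsilon$ is fixed, and the spectrum of the precision matrix lies in a known fixed interval. The answer has a phase transition in the degree exponent $\tau$. For small $\varepsilon$, it is of order $\log d$ if $\tau>3$ and of order $\sqrt{d\log d}$ if $2<\tau<3$. In the Barabási–Albert case $\tau=3$, it is of order $(\log d)^L$ whenever $\varepsilon_{L+1}<\varepsilon<\varepsilon_L$, where the critical accuracies $\varepsilon_L$ solve a Chebyshev approximation problem. The upper bounds are attained in polynomial time. The lower bounds hold even if the graph is known up to the labels of its vertices.

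## 1 Introduction

Graphical models summarize a high-dimensional data set by a network of direct interactions. In genetics, microbiology, and finance, this network is often believed to be *scale-free*: most vertices have few neighbors, while a few hubs have very many. Since samples are expensive, one would like to know how many are needed to find the significant edges of such a network.

Common estimators for Gaussian graphical models include the graphical lasso (Yuan and Lin, 2007), neighborhood regression (Meinshausen and Bühlmann, 2006), and CLIME (Cai et al., 2011). Building on Chichignoud et al. (2016), Laszkiewicz et al. (2021) turn a bound on the largest off-diagonal error into a calibration scheme and a threshold. They also report that all methods in their study do much worse on scale-free graphs, and they try the power law regularization of Liu and Ihler (2011) as a remedy. This raises the question of which error bounds *any* method can have on scale-free graphs.

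Existing theory does not answer it. Let $\Delta$ be the largest degree.

- Ren et al. (2015) obtain the entrywise rate $\sqrt{\log d/n}+\Delta\log d/n$ for $n\gtrsim\Delta\log d$ and bounded eigenvalues. Their lower bound concerns the class of all graphs of degree at most $\Delta$.
- Guarantees for the thresholded graphical lasso without incoherence go through the Frobenius norm and depend on the total number of edges (Wang and Allen, 2021).
- Anandkumar et al. (2012) allow large degrees in walk-summable models with small local separators. They recover the graph exactly from $n\gtrsim\theta_{\min}^{-2}\log d$ samples, where $\theta_{\min}$ is the weakest edge. Bounded eigenvalues force $\theta_{\min}^{-2}\gtrsim\Delta$.
- Tandon and Ravikumar (2013) give lower bounds for the exact recovery of discrete models on power law graphs.

A preferential attachment graph with degree exponent $\tau$ has $\Delta$ of order $d^{1/(\tau-1)}$. Each of these Gaussian guarantees therefore needs at least of order $d^{1/(\tau-1)}\log d$ samples.

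In this paper, we find the sample size that is really needed for a fixed entrywise accuracy, in the worst case over precision matrices with spectrum in a known fixed interval. For small accuracies and at least two edges per new vertex, it is logarithmic for $\tau>3$, polylogarithmic for $\tau=3$, and of order $\sqrt{d\log d}$ for $2<\tau<3$. Its exponent in $d$ thus jumps from $0$ to $1/2$ at $\tau=3$, although the exponent of $\Delta$ is continuous. The proof has three main parts. We determine exactly how strong an edge can be hidden by paths of a given length. We show that order $\sqrt{d\log d}$ samples suffice whenever the edges can be oriented with bounded out-degrees. Finally, we count disjoint short paths between hubs.

Section 2 states the results for general graphs, and Section 3 presents the phase transition. Section 4 draws consequences for calibration and for other graph classes, and Section 5 discusses limitations. All proofs are in the supplement.

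## 2 Graph Recovery in the Presence of Hubs

We fix the setting in Section 2.1, introduce the critical accuracies in Section 2.2, and state sample size bounds in Section 2.3.

### 2.1 Brief Review of Gaussian Graphical Models

We observe $n$ independent copies of $\boldsymbol z\sim\mathcal N_d(\boldsymbol 0,\Sigma)$. The graph of the precision matrix $\Theta:=\Sigma^{-1}$ has vertex set $\mathcal V:=\{1,\dots,d\}$ and edge set $\mathcal E:=\{\{i,j\}:i\ne j,\ \Theta_{ij}\ne0\}$. We use the loss
$$\ell(\Theta,\hat\Theta):=\max_{i\ne j}|\Theta_{ij}-\hat\Theta_{ij}| .$$

Throughout, $0<a<b$ are fixed, and the spectrum of $\Theta$ lies in $[a,b]$. Each row of $\Theta$ then has Euclidean norm at most $b$, so most edges of a hub are weak. We therefore ask for the significant edges only and put no lower bound on the others.

**Definition 1 (Sample Complexity).** For a graph $\mathcal G$ on $d$ vertices, let $\mathcal P(\mathcal G)$ be the set of precision matrices with spectrum in $[a,b]$ whose graph is isomorphic to a subgraph of $\mathcal G$.

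1. $n^*(\mathcal G,\varepsilon)$ is the smallest $n$ for which some estimator satisfies $\ell(\Theta,\hat\Theta)\le\varepsilon$ with probability at least $3/4$ for every $\Theta\in\mathcal P(\mathcal G)$.
2. $n^{\rm rec}(\mathcal G,\varepsilon)$ is defined in the same way for the requirement $\{\{i,j\}\in\mathcal E:|\Theta_{ij}|\ge\varepsilon\}\subset\hat{\mathcal E}\subset\mathcal E$ on an estimated edge set $\hat{\mathcal E}$.

Keeping the pairs with $|\hat\Theta_{ij}|>\varepsilon$ shows that
$$n^{\rm rec}(\mathcal G,\varepsilon')\le n^*(\mathcal G,\varepsilon)\qquad\text{for }\varepsilon'>2\varepsilon. \tag{1}$$
The matrices whose graph is isomorphic to $\mathcal G$ itself are dense in $\mathcal P(\mathcal G)$, so restricting to them does not change $n^*$.

### 2.2 Critical Accuracies

The matrix
$$K=\begin{pmatrix}5/2&-1/2&1\\-1/2&5/2&-1\\1&-1&2\end{pmatrix}$$
has eigenvalues $1,2,4$. Its first two variables are marginally independent, because the path through the third variable cancels their edge. If this path is split into many weak parallel paths, the edge becomes hard to detect. The following numbers measure how much a longer path can cancel. The length of a path is its number of edges.

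**Definition 2 (Critical Accuracies).** Put $w(x):=(x-a)(b-x)$, and let $\mathcal U_L$ be the span of the first $L$ functions in the list
$$1,\quad 1/x,\quad w(x),\quad xw(x),\quad x^2w(x),\ \dots$$
The $L$th critical accuracy is
$$\varepsilon_L:=\min_{u\in\mathcal U_L}\ \max_{x\in[a,b]}|x-u(x)| .$$

For example, $\varepsilon_1=(b-a)/2$ and $\varepsilon_2=(\sqrt b-\sqrt a)^2/2$. For a precision matrix $K$, let $P(K)$ denote the precision matrix of the marginal law of its first two variables.

**Proposition 3 (Cancellation by Paths).** Let $L\ge2$.

1. There is a number $\kappa_L\in[0,2]$ such that $|K_{12}-\kappa_LP(K)_{12}|\le\varepsilon_L$ for every $K$, of any dimension, that has spectrum in $[a,b]$ and no path from $1$ to $2$ of length in $\{2,\dots,L-1\}$.
2. Some $K$ with spectrum in $[a,b]$ satisfies $|K_{12}|=\varepsilon_L$ and $P(K)_{12}=0$, and its graph consists of the edge $\{1,2\}$ and one path of length $L$ from $1$ to $2$.
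3. We have $\varepsilon_L<\varepsilon_{L-1}$. With $q:=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$,
$$\frac{q^{L-1}}{1+q^{L-1}}\le\frac{\varepsilon_L}{\varepsilon_1}\le\frac{q^{L-1}}{1-q^{L-1}} .$$

Bounding entries of an inverse by approximating $1/x$ goes back to Demko et al. (1984). What matters here is that parts 1 and 2 have the same constant.

### 2.3 Finite Sample Bounds

Let $m_L(\mathcal G)$ be the largest number of internally disjoint paths of lengths in $\{2,\dots,L\}$ that join two vertices of $\mathcal G$, with $m_1:=0$.

**Theorem 4 (Upper Bounds).** Fix $\varepsilon>0$ and integers $L,k\ge1$. There are constants $C,d_0$, depending only on $a,b,\varepsilon,L,k$, such that the following holds for every graph $\mathcal G$ on $d\ge d_0$ vertices.

1. If $\varepsilon>\varepsilon_{L+1}$, then $n^*(\mathcal G,\varepsilon)\le C(1+m_L(\mathcal G))\log d$.
2. If $\mathcal G$ has an orientation with out-degrees at most $k$, then $n^*(\mathcal G,\varepsilon)\le C\sqrt{d\log d}$.

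Both bounds are attained with probability at least $1-1/d$ by polynomial time estimators. Their only inputs are the data, $a$, $b$, $\varepsilon$, and $L$ or $k$, respectively.

Part 1 builds on the idea of conditioning on local separators (Anandkumar et al., 2012). Its role is to identify the exact path length that matters at accuracy $\varepsilon$.

**Theorem 5 (Lower Bounds).** Fix $L\ge2$ and $c_0>0$. There are constants $c,d_0>0$, depending only on $a,b,L,c_0$, and a constant $\varepsilon_L'>0$, depending only on $a,b,L$, with the following property. Let $\mathcal G$ have $d\ge d_0$ vertices and contain at least $c_0d$ vertex-disjoint paths on $L$ vertices. Then both $n^*(\mathcal G,\varepsilon)$ and $n^{\rm rec}(\mathcal G,\varepsilon)$ are at least

1. $c\log d$, if $\varepsilon<\varepsilon_1$;
2. $c\,m\log(1+\sqrt d/m)$, if $\varepsilon<\varepsilon_L$ and two adjacent vertices are joined by $m\ge1$ internally disjoint paths of length $L$;
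3. $c\sqrt{d\log d}$, if $\varepsilon<\varepsilon'_L$ and two vertices are joined by at least $\sqrt{d\log d}$ internally disjoint paths of length $L$.

The proof follows the strategy of Ren et al. (2015), who hide weak neighbors of a pair among the other variables. We hide copies of the extremal path from Proposition 3.

## 3 Scale-Free Graphs

Fix an integer $k\ge2$ and a number $\delta>-k$. Start with vertices $1$ and $2$ joined by $k$ edges. Each new vertex sends $k$ edges, one after another, to older vertices, which are chosen with probabilities proportional to their current degree plus $\delta$. Stopping at $d$ vertices and merging multiple edges gives the preferential attachment graph $\mathcal G_d$. Its degree exponent is $\tau:=3+\delta/k>2$, and $\delta=0$ gives the model of Barabási and Albert (1999). We put
$$\gamma:=1/(\tau-1),\qquad\beta:=\gamma-1/2 .$$

For $\tau<3$, we need one more quantity. A *profile* is a vector $x=(x_0,\dots,x_L)\in[0,1]^{L+1}$ with $x_0=x_L=0$. For an interval $I=\{s,\dots,t\}\subset\{0,\dots,L\}$, define
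$$\varphi_x(I):=\frac{x_s+x_t}2+\beta\sum_{s<j\le t}|x_j-x_{j-1}|,\qquad \alpha_L:=\max_x\min_I\varphi_x(I). \tag{2}$$
The minimum is over the *admissible* intervals, namely those that meet $\{1,\dots,L-1\}$. Section A.5 shows that $\alpha_2=\alpha_3=(3-\tau)/(\tau-1)$ and that $\alpha_L$ is nondecreasing with limit $\gamma>1/2$.

Since $\mathcal G_d$ is random, we write $X_d\lesssim Y_d$ if $X_d/Y_d$ is bounded in probability as $d\to\infty$, and $X_d\asymp Y_d$ if this holds in both directions. Terms $o(1)$ tend to zero in probability.

**Theorem 6 (Phase Transition).** Fix $k\ge2$, $\delta>-k$, and $\varepsilon\in(0,\varepsilon_1)$.

1. If $\tau>3$, or if $\varepsilon>\varepsilon_2$, then $n^*(\mathcal G_d,\varepsilon)\asymp\log d$.
2. If $\tau=3$ and $\varepsilon_{L+1}<\varepsilon<\varepsilon_L$, then
$$n^*(\mathcal G_d,\varepsilon)\asymp(\log d)^L .$$
3. If $2<\tau<3$, $L\ge2$, and $\varepsilon_{L+1}<\varepsilon<\varepsilon_L$, then
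$$n^*(\mathcal G_d,\varepsilon)=d^{\min\{\alpha_L,1/2\}+o(1)} .$$
4. If $2<\tau<3$ and $\varepsilon$ is below a positive constant $\bar\varepsilon(a,b,\tau)$, then
$$n^*(\mathcal G_d,\varepsilon)\asymp\sqrt{d\log d}.$$

In each case, the upper bound is attained by an estimator from Theorem 4.

On a Barabási–Albert graph, each critical accuracy thus costs exactly one more factor $\log d$. Thresholding gives the same three regimes for graph recovery.

**Corollary 7 (Graph Recovery).** In the setting of Theorem 6:

1. If $\tau>3$, then $n^{\rm rec}(\mathcal G_d,\varepsilon)\asymp\log d$.
2. If $\tau=3$ and $2\varepsilon_{L'+1}<\varepsilon<\varepsilon_L$, then $(\log d)^L\lesssim n^{\rm rec}(\mathcal G_d,\varepsilon)\lesssim(\log d)^{L'}$. As $\varepsilon\to0$, both $L$ and $L'$ can be chosen as $\log(1/\varepsilon)/\log(1/q)+O(1)$.
3. If $2<\tau<3$ and $\varepsilon<\bar\varepsilon(a,b,\tau)$, then $n^{\rm rec}(\mathcal G_d,\varepsilon)\asymp\sqrt{d\log d}$.

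## 4 Applications

**Calibrating a Threshold.** Adaptive validation starts from a bound $\ell(\Theta,\hat\Theta_r)\le Cr$, where $r$ is the regularization parameter. Suppose that some method satisfied such a bound with a constant $C_d$ at the usual level $r=\sqrt{\log d/n}$, with probability $3/4$, for all $n$ and all $\Theta\in\mathcal P(\mathcal G_d)$. Then $n^*(\mathcal G_d,\varepsilon)\le\lceil C_d^2\varepsilon^{-2}\log d\rceil$. By Theorem 6, $C_d$ must outgrow every power of $\log d$ if $\tau=3$, and $C_d\gtrsim(d/\log d)^{1/4}$ if $\tau<3$. A penalty that favors hubs cannot avoid this, because Definition 1 already lets the estimator know the unlabeled graph.

The scale-free graphs simulated by Laszkiewicz et al. (2021) are trees, which corresponds to $k=1$. Trees have $m_L\le1$, so order $\log d$ samples give any fixed accuracy. Those simulations contain a different difficulty: their edges have comparable weights, and therefore all weights are $O(\Delta^{-1/2})$.

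**Recovering a Network from a Sparse Class.** For a class $\mathfrak G$ of graphs, define $n^*_d(\mathfrak G,\varepsilon)$ as in Definition 1, using the union of $\mathcal P(\mathcal G)$ over all members with $d$ vertices.

**Corollary 8 (Dichotomy).** Let $\mathfrak G$ be closed under isomorphisms, subgraphs, and disjoint unions. Suppose that some member has an edge and that the average degrees of the members are bounded.

1. If $\sup_{\mathcal G\in\mathfrak G}m_L(\mathcal G)<\infty$ for every $L$, then $n_d^*(\mathfrak G,\varepsilon)\asymp\log d$ for every fixed $\varepsilon\in(0,\varepsilon_1)$.
2. Otherwise, $n_d^*(\mathfrak G,\varepsilon)\asymp\sqrt{d\log d}$ for every sufficiently small fixed $\varepsilon>0$.

Forests and outerplanar graphs belong to the first case. Planar graphs and graphs of treewidth at most two belong to the second.

## 5 Discussion and Conclusion

On preferential attachment graphs, the cost of finding the significant edges of a well-conditioned Gaussian model is governed by the number of disjoint short paths between hubs. The required accuracy decides which paths count as short. The cost stops growing at order $\sqrt{d\log d}$, where it becomes possible to identify all poorly fitted columns of $\Theta$ and to condition on the corresponding variables at once.

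The results have several limitations. They concern the worst case over edge weights, and typical weights may be easier. The accuracy is fixed as $d$ grows, and we do not determine the order at the critical values $\varepsilon=\varepsilon_L$ in parts 2 and 3 of Theorem 6. The estimators need the spectral bounds $a,b$, and we have not optimized their constants or tested them numerically. It remains open whether a thresholded graphical lasso attains any of our upper bounds on these graphs.

---

# Supplement

## A Supplementary Theory

Section A.1 treats the critical accuracies. Sections A.2 and A.3 construct the two estimators, and Section A.4 proves the lower bounds. Section A.5 counts paths in $\mathcal G_d$, and Section A.6 combines the results. We write $\|\cdot\|$ for Euclidean and spectral norms and always take $d$ sufficiently large. Constants $c,C$ may change from line to line.

### A.1 Cancellation by Paths

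We prove Proposition 3. Fix a minimizer in Definition 2 and write its error function as
$$f_L(x)=x+\kappa_L\frac{ab}x+c_L+w(x)p(x),\qquad\deg p\le L-3,$$
where $p=0$ if $L=2$. This defines $\kappa_L$.

The function $x$ does not belong to $\mathcal U_L$. Indeed, a representation could not involve $1/x$, and all other generators take equal values at $a$ and $b$. Hence $\varepsilon_L>0$, and $f_L$ is not constant. From $f_L(b)-f_L(a)=(b-a)(1-\kappa_L)$, we obtain
$$\varepsilon_1|1-\kappa_L|\le\varepsilon_L\le\varepsilon_1, \tag{S1}$$
so $\kappa_L\in[0,2]$. We use the identity
$$a+b-x-\frac{w(x)}x=\frac{ab}x \tag{S2}$$
and the notation
$$K=\begin{pmatrix}K_0&U^\top\\U&J\end{pmatrix},\qquad U=(u_1,u_2),\qquad y_\pm:=\frac{(1,\pm1)^\top}{\sqrt2},$$
where $K_0$ is $2\times2$. Then $P(K)=K_0-U^\top J^{-1}U$.

**Proof of part 1.** Replacing $K$ by $(1-s)K+s\frac{a+b}2\mathrm{Id}$ and letting $s\downarrow0$, we may assume that the spectrum lies in $(a,b)$. Let $\nu_\pm$ be the spectral measure of $J$ at the vector $Uy_\pm$, and put $h_\pm:=y_\pm^\top K_0y_\pm$. The Schur complements of $K-a\,\mathrm{Id}$ and $b\,\mathrm{Id}-K$ are positive definite, so
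$$\int\frac{d\nu_\pm}{x-a}\le h_\pm-a,\qquad\int\frac{d\nu_\pm}{b-x}\le b-h_\pm .$$
We can therefore add nonnegative masses at $a$ and $b$ to the measure $\nu_\pm/w$ so that the resulting measure $\rho_\pm$ satisfies
$$\int(b-x)\,d\rho_\pm=h_\pm-a,\qquad\int(x-a)\,d\rho_\pm=b-h_\pm .$$
Adding these equations shows that $\rho_\pm$ is a probability measure. Moreover, $w\rho_\pm=\nu_\pm$, and (S2) gives
$$h_\pm=\int(a+b-x)\,d\rho_\pm,\qquad y_\pm^\top P(K)y_\pm=\int\frac{ab}x\,d\rho_\pm. \tag{S3}$$

The signed measure $\sigma:=(\rho_+-\rho_-)/2$ has total mass zero and total variation norm at most one. By polarization,
$$K_{12}=-\int x\,d\sigma,\qquad P(K)_{12}=\int\frac{ab}x\,d\sigma,\qquad u_1^\top J^ju_2=\int x^jw\,d\sigma .$$
The last expression vanishes for $0\le j\le L-3$, because otherwise there would be a path from $1$ to $2$ of length between $2$ and $j+2$. Hence
$$|K_{12}-\kappa_LP(K)_{12}|=\Bigl|\int f_L\,d\sigma\Bigr|\le\varepsilon_L .\qquad\square$$

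**Proof of part 2.** By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[a,b]$ of norm one that annihilates $\mathcal U_L$ and satisfies $\int x\,d\sigma=\varepsilon_L$. Then $\int f_L\,d\sigma=\varepsilon_L$, so $\sigma$ is concentrated on $\{|f_L|=\varepsilon_L\}$.

The nonzero polynomial $x^2f_L'(x)$ involves only the $L$ monomials $1,x^2,\dots,x^L$. By Descartes' rule of signs, it has at most $L-1$ positive roots. Thus $w\sigma$ consists of at most $L-1$ atoms. It is nonzero, because $\int(w/x)\,d\sigma=-\varepsilon_L$ by (S2). It also annihilates all polynomials of degree at most $L-3$. By interpolation, it therefore has exactly $L-1$ atoms $x_1,\dots,x_{L-1}\in(a,b)$.

Let $\rho_\pm$ be twice the positive and negative parts of $\sigma$. These are probability measures. Put $\sigma_j:=\sigma(\{x_j\})$ and
$$J:=\operatorname{diag}(x_1,\dots,x_{L-1}),\qquad(u_1)_j:=\sqrt{w(x_j)|\sigma_j|},\qquad(u_2)_j:=\operatorname{sign}(\sigma_j)(u_1)_j .$$
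Let $K_0$ have eigenvectors $y_\pm$ with eigenvalues $\int(a+b-x)\,d\rho_\pm$.

The vectors $Uy_\pm$ have disjoint supports and spectral measures $w\rho_\pm$. The Schur complements of $K$, $K-a\,\mathrm{Id}$, and $b\,\mathrm{Id}-K$ are therefore diagonal in the basis $y_\pm$. The last two have the nonnegative eigenvalues $(b-a)\rho_\pm(\{a\})$ and $(b-a)\rho_\pm(\{b\})$. So $K$ has spectrum in $[a,b]$. Equation (S3) holds again, and it gives $K_{12}=-\varepsilon_L$ and $P(K)_{12}=0$.

Finally, the vectors $u_1,Ju_1,\dots,J^{L-2}u_1$ are linearly independent by the Vandermonde determinant. In their Gram–Schmidt basis, $J$ is irreducible tridiagonal, and $u_1$ is a multiple of the first basis vector. Since $u_2^\top J^ju_1=\int x^jw\,d\sigma=0$ for $j\le L-3$, the vector $u_2$ is a multiple of the last one. This change of basis produces the required graph. It preserves the spectrum, $K_0$, and $P(K)$. $\square$

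**Proof of part 3.** The previous proof shows that every optimal error function at level $L$ has at least $L-1$ critical points in $(a,b)$. An error function at level $L-1$ has at most $L-2$. Hence $\varepsilon_L<\varepsilon_{L-1}$.

By a classical theorem of Chebyshev (see Meinardus, 1967), the best uniform approximation of $ab/x$ on $[a,b]$ by polynomials of degree at most $L-1$ has error $\varepsilon_1q^{L-1}$. Thus $\varepsilon_L\ge\kappa_L\varepsilon_1q^{L-1}$. Together with (S1), this gives the lower bound.

For the upper bound, write the best polynomial as $c-sx+w(x)p(x)$ with $\deg p\le L-3$. Comparing its errors at $a$ and $b$ gives $|s-1|\le q^{L-1}$. Dividing its error function by $s$ yields a candidate in Definition 2. $\square$

### A.2 Estimation by Forward Selection

**Required Definitions.** For $S\subset\mathcal V$, put $\Theta^S:=(\Sigma_{SS})^{-1}$, which has spectrum in $[a,b]$. For $i\in S$, put $g_i^S:=\Sigma_{S^cS}\Theta^Se_i$. Its $v$th entry is the coefficient of $z_i$ in the regression of $z_v$ on $\boldsymbol z_S$. For $W\subset S^c$ and $i,j\in S$, block inversion gives
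$$\Theta^{S\cup W}_{ij}-\Theta^S_{ij}=(g_i^S)_W^\top\,(\Theta^{S\cup W})_{WW}\,(g_j^S)_W. \tag{S4}$$
In particular, $\Theta_{ii}^S$ increases with $S$, and
$$a\|g_i^S\|^2\le\Theta_{ii}-\Theta_{ii}^S\le b-a. \tag{S5}$$

We split the data into batches of $n'$ samples. From a batch $Z\in\mathbb R^{n'\times d}$, we compute
$$\hat\Theta^S:=(n'-|S|+1)(Z_S^\top Z_S)^{-1},\qquad\hat g_i^S:=Z_{S^c}^\top Z_S(Z_S^\top Z_S)^{-1}e_i .$$
We write $\tilde g_i^S$ for the second statistic computed from an independent batch. In this section and the next, constants depend only on $a,b$ unless stated otherwise.

**Lemma 9 (Least Squares).** There is a constant $C_0$ such that the following holds with
$$\lambda:=C_0\sqrt{\log d/n'},\qquad\zeta:=\lambda+C_0\sqrt{d\log d}/n' .$$
Let $n'\ge C_0\log d$, and fix a set $S$ with $|S|\le n'/2$ and a matrix $A$. With probability at least $1-d^{-4}$, for all $i,j\in S$,
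$$|\hat\Theta^S_{ij}-\Theta_{ij}^S|\le\lambda,\qquad\|\hat g_i^S-g_i^S\|_\infty\le\lambda,\qquad|(\hat g_i^S)^\top A\tilde g_j^S-(g_i^S)^\top Ag_j^S|\le\zeta\|A\| .$$

*Proof.* For fixed $y\ne0$, the ratio $y^\top\Theta^Sy/y^\top(Z_S^\top Z_S)^{-1}y$ has the law $\chi^2_{n'-|S|+1}$ (Muirhead, 1982, Theorem 3.2.12). Chi-squared tail bounds for $y=e_i$ and $y=e_i\pm e_j$ give the first inequality. They also give $((Z_S^\top Z_S)^{-1})_{ii}\le C/n'$.

Given $Z_S$, the error $\hat g_i^S-g_i^S$ is centered Gaussian with covariance $((Z_S^\top Z_S)^{-1})_{ii}(\Theta_{S^cS^c})^{-1}$, whose norm is at most $C/n'$. This gives the second inequality.

In the third inequality, the two terms that are linear in the errors are at most $C\|A\|\sqrt{\log d/n'}$ by (S5). For the remaining term, the first error has norm at most $C\sqrt{d/n'}$. Given this error and the two design matrices, the term is centered Gaussian with standard deviation at most $C\|A\|\sqrt d/n'$. By the choice of constants, each tail bound fails with probability at most $d^{-7}$, and there are $O(d^2)$ of them. $\square$

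**The Selection Procedure.** Fix a set $I$ of one or two vertices, a level $r\ge\lambda$, and a number $R$ of rounds. Start with $S_1:=I$. In round $t$, use a fresh batch to compute $\hat\Theta^{S_t}$ and
$$S_{t+1}:=S_t\cup\Bigl\{v\notin S_t:\max_{i\in I}|(\hat g_i^{S_t})_v|>2r\Bigr\}.$$
Abort if a set has more than $n'/2$ elements. This is a stagewise greedy rule in the spirit of Donoho et al. (2012). We analyze it through a bounded potential, as Bresler (2015) does for Ising models.

**Lemma 10 (Forward Selection).** Let $n'\ge C_0\log d$. With probability at least $1-Rd^{-4}$, the procedure does not abort, $|S_t|\le2+C/r^2$, and all entries of $\hat\Theta^{S_t}-\Theta^{S_t}$ are at most $\lambda$ in absolute value for $t\le R$. On the same event, for all $W\subset\mathcal V$ and $i,j\in I$,
$$\frac1R\sum_{t=1}^R\bigl|\Theta_{ij}^{S_t\cup W}-\Theta_{ij}^{S_t}\bigr|\le C\Bigl(\frac1R+r^2|W|\Bigr). \tag{S6}$$

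*Proof.* Put $D_t:=\sum_{i\in I}(\Theta_{ii}^{S_{t+1}}-\Theta_{ii}^{S_t})\ge0$. Then $\sum_tD_t\le2(b-a)$. We apply Lemma 9 in each round, conditionally on the earlier batches. Every added vertex has a true coefficient larger than $r$ in absolute value, so (S4) gives
$$D_t\ge a\sum_{i\in I}\|(g_i^{S_t})_{S_{t+1}\setminus S_t}\|^2\ge ar^2|S_{t+1}\setminus S_t| .$$
Consequently, $|S_{t+1}|\le2+2(b-a)/(ar^2)$. This is at most $n'/2$, because $r^{-2}\le n'/(C_0^2\log d)$. So Lemma 9 applies in the next round as well.

The true coefficients of vertices outside $S_{t+1}$ are at most $3r$ in absolute value. Hence
$$\|(g_i^{S_t})_{W\setminus S_t}\|^2\le D_t/a+9r^2|W|\qquad(i\in I).$$
Inserting this into (S4) and averaging over $t$ proves (S6). $\square$

**Proof of Theorem 4, part 1.** For each pair $I=\{i,j\}$, run the procedure with $n'=\lfloor n/R\rfloor$ and $r=\lambda$. Set
$$\hat\Theta_{ij}:=\frac{\kappa_{L+1}}R\sum_{t=1}^R\hat\Theta_{ij}^{S_t}.$$

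For the analysis, take a maximal family of internally disjoint $i$–$j$ paths of lengths in $\{2,\dots,L\}$ in the graph of $\Theta$. Let $W$ be the set of their internal vertices. Then $|W|\le Lm_L(\mathcal G)$, and $W$ meets every such path.

For $S\supset W\cup I$, let $K$ be the principal submatrix of $\Theta$ on $I\cup S^c$, with $i,j$ listed first. Its spectrum lies in $[a,b]$, and $P(K)=(\Theta^S)_{II}$. Proposition 3 at level $L+1$ gives $|\Theta_{ij}-\kappa_{L+1}\Theta_{ij}^S|\le\varepsilon_{L+1}$. We apply this to $S=S_t\cup W$ and use Lemma 10 for all pairs. With probability at least $1-Rd^{-2}$,
$$\ell(\Theta,\hat\Theta)\le\varepsilon_{L+1}+C\bigl(\lambda+R^{-1}+\lambda^2Lm_L(\mathcal G)\bigr).$$
Choose $R$ with $C/R\le(\varepsilon-\varepsilon_{L+1})/2$. The right side is then at most $\varepsilon$ once $n$ is a sufficiently large multiple of $(1+m_L(\mathcal G))\log d$. $\square$

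### A.3 Estimation by Conditioning on Hubs

We prove part 2 of Theorem 4. The estimator fits each column of $\Theta$, tests the fit, and conditions on all variables whose columns fail. Its quadratic statistics are related to those of Nickl and van de Geer (2013) and Kong and Valiant (2018).

Let $\eta\in(0,1)$ be a small constant, and use $R+4$ batches with $R:=\lceil\eta^{-2}\rceil$. If $n$ is at least a large multiple of $\sqrt{d\log d}$, depending on $\eta$ and $k$, then $n'\ge C_0\log d$ and
$$\lambda\le\zeta\le\eta^2,\qquad2kd\lambda^2/\eta^4\le n'/2. \tag{S7}$$
We apply Lemma 10 $d$ times and Lemma 9 at most $d+1$ times, always conditionally on the earlier batches. All their conclusions hold together with probability at least $1-1/d$, and we work on this event.

**Step 1: Fitting the Columns.** For each $j$, run forward selection with $I=\{j\}$ and $r=\lambda/\eta$. Let $S(j)$ be the $R$th set, and put $g_j:=g_j^{S(j)}$. Let $\theta_j$ and $\hat\theta_j$ be the $j$th columns of $\Theta^{S(j)}$ and $\hat\Theta^{S(j)}$. We pad all three vectors with zeros. Then $\Sigma\theta_j=e_j+g_j$, so $\theta_j-\Theta e_j=\Theta g_j$. Hence
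$$\|\hat\theta_j-\Theta e_j\|\le\lambda\sqrt{|S(j)|}+b\|g_j\|\le C\eta+b\|g_j\|. \tag{S8}$$

If $W$ is the neighborhood of $j$ in the graph of $\Theta$, then $\Theta_{jj}^{S\cup W}=\Theta_{jj}$ for every $S\ni j$. By (S5), (S6), and the monotonicity of $\Theta_{jj}^S$, there is a constant $C_1$ such that
$$\deg(j)\le\eta^4/\lambda^2\quad\Longrightarrow\quad\|g_j\|^2\le C_1\eta^2. \tag{S9}$$

**Step 2: Testing the Fit.** Using two fresh batches, put
$$H:=\bigl\{j:\langle\hat g_j^{S(j)},\tilde g_j^{S(j)}\rangle>(C_1+1)\eta^2\bigr\},\qquad T:=H^c .$$
By Lemma 9 and (S7), each inner product is within $\eta^2$ of $\|g_j\|^2$. By (S9), all vertices in $H$ have degree larger than $\eta^4/\lambda^2$. There are at most $kd$ edges, so (S7) gives $|H|\le n'/2$. For $j\in T$, we have $\|g_j\|^2\le(C_1+2)\eta^2$. Thus (S8) yields a constant $C_2$ with
$$\|\hat\theta_j-\Theta e_j\|\le\eta_1:=C_2\eta\qquad(j\in T). \tag{S10}$$
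This estimates every entry that has an index in $T$.

**Step 3: Estimating $\Theta_{TT}$ in Spectral Norm.** Find numbers $x_{ij}\ge0$, indexed by ordered pairs of distinct vertices in $T$, such that
$$\sum_jx_{ij}\le k\quad(i\in T),\qquad\sum_{i\in T\setminus\{j\}}(\hat\theta_j)_i^2\,(1-x_{ij}-x_{ji})_+\le\eta_1^2\quad(j\in T).$$
By (S10), the indicator of an orientation of the true edges in $T$ with out-degrees at most $k$ is feasible.

Let $F$ be the set of pairs with $\max\{x_{ij},x_{ji}\}\ge1/4$. This graph has an orientation with out-degrees at most $4k$. Outside $F$, we have $1-x_{ij}-x_{ji}\ge1/2$. So the off-diagonal entries of $(\hat\theta_j)_T$ outside $F$ have squared norm at most $2\eta_1^2$.

Next, find a symmetric matrix $A$, supported on $F$ and the diagonal, whose $j$th column is within $2\eta_1$ of $(\hat\theta_j)_T$ for all $j\in T$. The restriction of $\Theta_{TT}$ to this support is feasible, even with $\sqrt3\eta_1$ in place of $2\eta_1$.

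The columns of $A-\Theta_{TT}$ have norm at most $3\eta_1$, and its graph has an orientation with out-degrees at most $5k$. We can therefore write $A-\Theta_{TT}=D+B+B^\top$. Here $D$ is diagonal with $\|D\|\le3\eta_1$, while $B$ has at most $5k$ nonzero entries per row and columns of norm at most $3\eta_1$. By the Cauchy–Schwarz inequality,
$$\|By\|^2\le5k\sum_jy_j^2\sum_iB_{ij}^2\le45k\eta_1^2\|y\|^2 .$$
Hence $\|A-\Theta_{TT}\|\le C\sqrt k\,\eta$.

**Step 4: Entries Between Hubs.** For $i,j\in H$, equation (S4) reads
$$\Theta_{ij}=\Theta^H_{ij}+(g_i^H)^\top\Theta_{TT}\,g_j^H .$$
Using the last two batches, we estimate this by $\hat\Theta_{ij}^H+(\hat g_i^H)^\top A\tilde g_j^H$. By Lemma 9, (S5), and Step 3, the error is at most
$$\lambda+\zeta\|A\|+\frac{b-a}a\|A-\Theta_{TT}\|\le C\sqrt k\,\eta .$$
Together with (S10), this proves the claim when $\eta$ is a sufficiently small multiple of $\min\{\varepsilon,1\}/\sqrt k$. $\square$

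### A.4 Lower Bounds

**Proof of Theorem 5, part 1.** The graph contains a matching with at least $c_0d$ edges. Let all diagonal entries be $(a+b)/2$. Draw the weights of the matching independently and uniformly from $\{-\varepsilon_1,\varepsilon_1\}$ for $n^*$, and from $\{0,\varepsilon_1\}$ for $n^{\rm rec}$. A successful procedure identifies all weights.

The two possible laws of a block have Hellinger affinity $\varrho\in(0,1)$, so the Bayes error for one weight is at least $\varrho^{2n}/4$. The blocks are independent under the posterior. Therefore the success probability is at most $(1-\varrho^{2n}/4)^{c_0d}$. This is below $3/4$ unless $n\ge c\log d$. $\square$

**Hiding a Path.** For parts 2 and 3, we may assume $m\le d^{2/3}$ by discarding paths. This changes the bound in part 2 by at most a constant factor. Choose a multiple $N$ of $m$ in $[c_0d/5,c_0d/4]$ and an integer $1\le h\le N$.

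Let $K$ have spectrum in $[a,b]$. Let its graph be a path of length $L$ from $1$ to $2$, together with the edge $\{1,2\}$ in part 2. We use the blocks $K_0,U,J$ from Section A.1.

The null matrix $\Theta_0$ is block diagonal. It has $h$ copies of $P(K)$ on pairs $I_1,\dots,I_h$, it has $N$ copies of $J$ on a set $T$, and its remaining diagonal entries equal $a$.

For the alternatives, draw $s$ uniformly from $\{1,\dots,h\}$. Split $\{1,\dots,N\}$ into $m$ groups of equal size. Draw a unit vector $v\in\mathbb R^N$ by choosing, independently in each group, one uniform coordinate and giving it the value $\pm m^{-1/2}$ with a uniform sign. The matrix $\Theta_{s,v}$ arises from $\Theta_0$ by replacing the block on $I_s$ by $K_0$ and the block between $T$ and $I_s$ by $v\otimes U$.

A rotation of $\mathbb R^N$ that maps $v$ to $e_1$ turns $\Theta_{s,v}$ into a direct sum of $K$ and copies of $J$, $P(K)$, and $a$. So all these matrices have spectrum in $[a,b]$. The graph of $\Theta_{s,v}$ consists of the $m$ parallel paths, their connecting edge in part 2, and at most $2N$ further disjoint paths on at most $L$ vertices, apart from isolated vertices. The $m$ parallel paths in $\mathcal G$ meet only $O(d^{2/3})$ of the $c_0d$ given paths. Hence $\Theta_0$ and all $\Theta_{s,v}$ belong to $\mathcal P(\mathcal G)$.

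The variables outside $T$ have the same law under all these matrices. Given these variables, $\boldsymbol z_T$ is Gaussian with precision $\mathrm{Id}_N\otimes J$. Its mean is zero under $\Theta_0$ and $-v\otimes J^{-1}U\boldsymbol z_{I_s}$ under $\Theta_{s,v}$. Put
$$Q_{ss'}:=\sum_{i=1}^n(\boldsymbol z^{(i)}_{I_s})^\top U^\top J^{-1}U\,\boldsymbol z^{(i)}_{I_{s'}} .$$
Condition on the data outside $T$, and let $v'$ be an independent copy of $v$. The chi-squared divergence of the mixture from the null satisfies
$$1+\chi^2=\frac1{h^2}\sum_{s,s'}\mathbb E_{v,v'}e^{Q_{ss'}\langle v,v'\rangle}\le\frac1{h^2}\sum_{s,s'}\exp\Bigl\{\frac{m^2}N\Bigl(\cosh\frac{Q_{ss'}}m-1\Bigr)\Bigr\}. \tag{S11}$$
The inequality holds because each of the $m$ groups contributes the factor $1+(m/N)(\cosh(Q_{ss'}/m)-1)$. The conditional total variation distance is at most $\sqrt{\chi^2}/2$, and the unconditional distance is its expectation.

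**Proof of part 2.** Take $h=1$ and the matrix $K$ from part 2 of Proposition 3. We have $Q_{11}\ge0$ and $\mathbb EQ_{11}\le Cn$. Let $n\le c\,m\log(1+\sqrt d/m)$ with $c$ small. By Markov's inequality, with probability at least $0.99$,
$$Q_{11}\le m\log\bigl(1+\sqrt N/(10m)\bigr).$$
Since $\cosh x-1\le(e^x-1)^2/2$ for $x\ge0$, (S11) then gives $\chi^2\le e^{1/200}-1$. So the mixture is within total variation distance $0.05$ of the null.

The pair $I_1$ is not an edge under the null, but it has weight of size $\varepsilon_L$ under the mixture. Successful graph recovery would require distance at least $1/2$. This proves the bound for $n^{\rm rec}$.

Changing the sign of the second variable of $K$ reverses $K_{12}$ and leaves $J$ and $P(K)$ unchanged. We obtain a second mixture with the same null, at distance at most $0.1$ from the first. The two mixtures have weights $\varepsilon_L$ and $-\varepsilon_L$ on $I_1$. An estimator with accuracy $\varepsilon<\varepsilon_L$ would distinguish them, which proves the bound for $n^*$. $\square$

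**Proof of part 3.** Let $K$ have diagonal entries $(a+b)/2$, weights $(b-a)/4$ along the path, and $K_{12}=0$. Its spectrum lies in $[a,b]$ by Gershgorin's theorem. The corner entry of the inverse of an irreducible tridiagonal matrix is nonzero, so
$$\varepsilon_L':=|P(K)_{12}|/2>0 .$$

Take $h=N$, $m=\lceil\sqrt{d\log d}\rceil$, and $n=\lfloor c\sqrt{d\log d}\rfloor$. By Bernstein's inequality, with probability tending to one, $|Q_{ss}|\le Cn$ for all $s$ and $|Q_{ss'}|\le C\sqrt{n\log d}$ for all $s\ne s'$. For small $c$, these bounds are at most $m$. Since $\cosh x-1\le x^2$ for $|x|\le1$, (S11) gives
$$1+\chi^2\le N^{-1}\exp(C^2n^2/N)+\exp(C^2n\log d/N).$$
The right side tends to one if $c$ is small enough. So the total variation distance tends to zero.

Under the null, every pair $I_s$ is an edge with weight of size $2\varepsilon'_L$. Under the mixture, one of these pairs is not an edge. For $\varepsilon<\varepsilon_L'$, success in either task would distinguish the two laws, which is impossible. $\square$

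### A.5 Disjoint Paths in Preferential Attachment Graphs

Expected numbers of cycles and other subgraphs of $\mathcal G_d$ were computed by Bollobás and Riordan (2003) and Garavaglia and Stegehuis (2019). We need numbers of *disjoint* paths with prescribed endpoints. Let $m_L^\circ\le m_L(\mathcal G_d)$ be the largest number of internally disjoint paths of length exactly $L$ between the adjacent vertices $1$ and $2$.

**Proposition 11 (Disjoint Paths).** Fix $k\ge2$, $\delta>-k$, and $L\ge2$.

1. The largest number of vertex-disjoint paths on $L$ vertices in $\mathcal G_d$ is $\asymp d$.
2. If $\tau>3$, then $m_L(\mathcal G_d)\lesssim1$.
3. If $\tau=3$, then $m_L^\circ\asymp m_L(\mathcal G_d)\asymp(\log d)^{L-1}$.
4. If $\tau<3$, then $m_L^\circ$ and $m_L(\mathcal G_d)$ are both $d^{\alpha_L+o(1)}$.

**The Exponents.** Let $\tau<3$, so that $0<\beta<1/2$. Repeating an interior coordinate of a profile shows that $\alpha_{L+1}\ge\alpha_L$. For $L\in\{2,3\}$, the full interval has $\varphi_x\le2\beta$, and the profile whose interior coordinates equal one has minimum $2\beta$. Thus $\alpha_2=\alpha_3=2\beta>0$.

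The interval $\{0,1\}$ shows that $\alpha_L\le\gamma$. Conversely, let the interior coordinates alternate between $1$ and $1-\eta$. The full interval then has $\varphi_x\ge\beta\eta(L-2)$, and every other admissible interval has $\varphi_x\ge\gamma(1-\eta)$. Hence $\alpha_L\to\gamma$.

**The Pólya Urn Representation.** We use the following representation, due to Berger et al. (2014, Theorem 2.1). For the full range $\delta>-k$, see Garavaglia and Stegehuis (2019, Section 3.1) and van der Hofstad (2024, Chapter 5). Let $\psi_1=1$, and let
$$\psi_u\sim\operatorname{Beta}\bigl(k+\delta,\ k(2u-3)+\delta(u-1)\bigr),\qquad u\ge2,$$
be independent. Given these variables, let all edges choose their older endpoints independently, where each of the $k$ edges of $v$ chooses $u<v$ with probability
$$p_{uv}:=\psi_u\prod_{u<y<v}(1-\psi_y).$$
After merging multiple edges, the graph on $\{1,\dots,d\}$ has the law of $\mathcal G_d$.

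We have $\mathbb E\psi_u=(1-\gamma)/u+O(u^{-2})$ and $\mathbb E\psi_u^j=O(u^{-j})$ for every $j$. So $\sum_u(\psi_u-\mathbb E\psi_u)$ and $\sum_u\psi_u^2$ converge almost surely. It follows that $v^{1-\gamma}\prod_{2\le y\le v}(1-\psi_y)$ has a positive finite limit. With $\xi_u:=u\psi_u$, there are therefore random constants $c,C>0$ such that, for all $u<v$,
$$c\,\xi_u\pi_{uv}\le p_{uv}\le C\xi_u\pi_{uv},\qquad\pi_{uv}:=\frac1{\sqrt{uv}}\Bigl(\frac{\max\{u,v\}}{\min\{u,v\}}\Bigr)^{\beta}.$$
Since $|\beta|<1/2$, the kernel $\pi$ decreases in each argument.

The $\xi_u$ are independent, have bounded moments of every order, and converge in distribution to a Gamma law. Put $\bar\xi_u:=\max\{\xi_u,1\}$, and call $u$ *regular* if $\xi_u\in[1,2]$. The strong law of large numbers and the Borel–Cantelli lemma show that, almost surely, the regular vertices have a positive natural density and
$$\sum_{u\le y}\bar\xi_u^3\le Cy\ \text{ for all }y,\qquad\max_{u\le d}\bar\xi_u=d^{o(1)}. \tag{S12}$$
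From now on, we condition on a sequence $(\psi_u)$ with these properties, and constants may depend on it. The conclusions in probability then hold unconditionally by dominated convergence.

Distinct edges must come from distinct choices. A union bound over these choices gives, for every edge set $F$,
$$\mathbb P(F\subset\mathcal G_d)\le\omega(F):=\prod_{\{u,v\}\in F}C\bar\xi_u\bar\xi_v\pi_{uv}. \tag{S13}$$
Consequently, if a family of paths has total $\omega$-weight at most $\mu$, then
$$\mathbb P(m\text{ distinct edge-disjoint members are present})\le\mu^m/m!. \tag{S14}$$
Here a single vertex counts as a path of weight one.

In a path, each vertex has at most two older neighbors. Since $k\ge2$, we can assign distinct choices to its edges. So a path $F$ of bounded length whose vertices are regular or in $\{1,2\}$ satisfies
$$\mathbb P(F\subset\mathcal G_d)\ge c\prod_{\{u,v\}\in F}\pi_{uv}. \tag{S15}$$

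The next lemma uses the deletion argument of Bollobás (1988). We call all vertices other than $1$ and $2$ *free*.

**Lemma 12 (Packing).** Let $\mathcal F$ be a family of paths, each with between $1$ and $L$ free vertices. Put
$$\mu:=\sum_{F\in\mathcal F}\mathbb P(F\subset\mathcal G_d),\qquad\Gamma:=\sum_{F,F'}\mathbb P(F\cup F'\subset\mathcal G_d).$$
The second sum is over ordered pairs that share a free vertex, including $F=F'$. If $\mu^2/\Gamma\to\infty$, then with probability tending to one, $\mathcal G_d$ contains at least $\mu^2/(8\Gamma)$ members of $\mathcal F$ with disjoint sets of free vertices.

*Proof.* Let $Y$ be the largest number of such members. Retain each present member with probability $p:=\mu/(2\Gamma)\le1/2$. Then delete one member from each retained pair that shares a free vertex. This shows that $\mathbb EY\ge p\mu-p^2\Gamma=\mu^2/(4\Gamma)$.

Resampling the choices of a vertex $v\ge3$ changes only edges at $v$. It can lower $Y$ by at most one, and only if $v$ is among the at most $LY$ free vertices of a fixed optimal family. The Efron–Stein inequality gives $\operatorname{Var}Y\le L\,\mathbb EY$. Chebyshev's inequality completes the proof. $\square$

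**Proof of Proposition 11, part 1.** Consider all paths on $L$ regular vertices in $(d/2,d]$. There $\pi_{uv}$ is of order $1/d$, so $\mu\ge cd$. The union of two intersecting paths is connected, so it has at least $j-1$ edges if it has $j$ vertices. Thus $\Gamma\le Cd$ by (S13), and Lemma 12 applies. $\square$

**Proof of the upper bounds in parts 2 and 3.** Here $\beta\le0$. Put
$$\Lambda:=\max_{v\le d}\sum_{u\le d}\frac{\bar\xi_u^2}u\Bigl(\frac{\max\{u,v\}}{\min\{u,v\}}\Bigr)^\beta\ge1 .$$
Summing over dyadic intervals and using (S12), we get $\Lambda\le C$ if $\beta<0$ and $\Lambda\le C\log d$ if $\beta=0$.

In the weight of a $u$–$v$ path, bound the ratio factor of the last edge by one. Then sum over the internal vertices, from the last to the first. This shows that the paths of lengths in $\{2,\dots,L\}$ have total weight at most $C\Lambda^{L-1}\bar\xi_u\bar\xi_v/\sqrt{uv}$. For $m\ge3$, (S12) gives
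$$\sum_u\Bigl(\frac{\bar\xi_u}{\sqrt u}\Bigr)^m\le\Bigl(\sum_u\bar\xi_u^3u^{-3/2}\Bigr)^{m/3}\le C^m .$$
Summing (S14) over all pairs $u,v$ therefore yields
$$\mathbb P(m_L(\mathcal G_d)\ge m)\le(C\Lambda^{L-1}/m)^m .$$
Hence $m_L(\mathcal G_d)\lesssim\Lambda^{L-1}$. $\square$

**Proof of the lower bound in part 3.** Now $\pi_{uv}=(uv)^{-1/2}$. Consider the $1$–$2$ paths of length $L$ whose internal vertices are regular and lie in $(\sqrt d,d]$. The sum of $1/u$ over these vertices is of order $\log d$. So (S15) gives $\mu\ge c(\log d)^{L-1}$.

Let two distinct such paths share a free vertex. Every free vertex has degree at least two in their union. Some free vertex has degree at least three, since otherwise the paths would agree at the neighbors of every shared free vertex and would coincide. By (S13),
$$\Gamma\le\mu+C(\log d)^{2L}\sum_{u>\sqrt d}u^{-3/2}=\mu+o(1).$$
Lemma 12 gives $m_L^\circ\gtrsim(\log d)^{L-1}$. $\square$

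**Proof of part 4.** For a profile $x$ and an interval $I=\{s,\dots,t\}$, we have
$$\varphi_x(I)=\sum_{j\in I}x_j+\sum_{s<j\le t}\Bigl(-\frac{x_{j-1}+x_j}2+\beta|x_j-x_{j-1}|\Bigr). \tag{S16}$$
The first sum is the exponent of the number of choices for vertices of orders $d^{x_j}$, $j\in I$. The second is the exponent of the product of $\pi$ along the segment through them.

For the lower bound, take an optimal profile. Singleton intervals show that its interior coordinates are at least $\alpha_L>0$. For $1\le j<L$, choose disjoint sets $V_j$ of order $d^{x_j}$ regular vertices in $(d^{x_j}/2,d^{x_j}]$. Consider the $1$–$2$ paths whose $j$th internal vertex lies in $V_j$. By (S13), (S15), and (S16), $\mu$ is of order $d^{\varphi_x(\{0,\dots,L\})}$.

Fix the set of positions at which two such paths agree, including $0$ and $L$, and split it into maximal intervals $I_1,\dots,I_p$. The union of the paths counts the common vertices and edges only once. So these pairs contribute at most
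$$C\mu^2d^{-\varphi_x(I_1)-\dots-\varphi_x(I_p)}$$
to $\Gamma$. All values of $\varphi_x$ are nonnegative, and one of the intervals is admissible. Thus $\Gamma\le C\mu^2d^{-\alpha_L}$, and Lemma 12 gives $m_L^\circ\gtrsim d^{\alpha_L}$.

For the upper bound, fix two vertices $u,v$. Classify the $u$–$v$ paths by their length $L'\in\{2,\dots,L\}$ and by the dyadic intervals $[d^{x_j},2d^{x_j})$ that contain their internal vertices. There are $O((\log d)^L)$ classes. For each class, choose an admissible interval $I$ with $\varphi_x(I)\le\alpha_{L'}\le\alpha_L$.

Since $\pi_{uy},\pi_{vy}\le\pi_{1y}$, (S12) and (S16) show that the possible segments on the positions $I$ have total weight at most $d^{\alpha_L+o(1)}$. This is uniform over $u,v$ and the class. Internally disjoint paths have distinct edge-disjoint segments. For any fixed $\eta>0$, (S14) therefore bounds the probability of at least $d^{\alpha_L+\eta}$ such paths in one class by $\exp(-d^{\eta})$. A union bound over all pairs and classes completes the proof. $\square$

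### A.6 Remaining Proofs

**Proof of Theorem 6.** By part 1 of Proposition 11, the standing assumption of Theorem 5 holds with probability arbitrarily close to one when $c_0$ is small and $d$ is large. Orienting each edge towards its older endpoint gives out-degrees at most $k$, so part 2 of Theorem 4 always applies.

For part 1, the lower bound is part 1 of Theorem 5. The upper bound follows from part 1 of Theorem 4. We take $L=1$ if $\varepsilon>\varepsilon_2$. If $\tau>3$, we take any $L$ with $\varepsilon_{L+1}<\varepsilon$ and use $m_L(\mathcal G_d)\lesssim1$.

Part 2 with $L=1$ is contained in part 1. For $L\ge2$ and $\varepsilon_{L+1}<\varepsilon<\varepsilon_L$, Theorems 4 and 5 give, for $\tau\le3$,
$$m_L^\circ\log\bigl(1+\sqrt d/m_L^\circ\bigr)\lesssim n^*(\mathcal G_d,\varepsilon)\lesssim\min\bigl\{(1+m_L(\mathcal G_d))\log d,\ \sqrt{d\log d}\bigr\}.$$
By Proposition 11, both sides are of order $(\log d)^L$ if $\tau=3$, and both are $d^{\min\{\alpha_L,1/2\}+o(1)}$ if $\tau<3$. This proves parts 2 and 3.

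For part 4, choose $L$ with $\alpha_L>1/2$ and put $\bar\varepsilon:=\varepsilon_L'$. Then $m_L^\circ\ge\sqrt{d\log d}$ with probability tending to one. Part 3 of Theorem 5 now matches part 2 of Theorem 4. $\square$

**Proof of Corollary 7.** The lower bounds follow as in the previous proof, because Theorem 5 also covers $n^{\rm rec}$. The upper bounds follow from (1), Theorem 4, and Proposition 11. The statement about $L$ and $L'$ follows from part 3 of Proposition 3. $\square$

**Proof of Corollary 8.** The estimators of Theorem 4 do not depend on the graph, so their guarantees hold uniformly over the class. The class contains all matchings, with or without isolated vertices. Part 1 thus follows from the first parts of Theorems 4 and 5.

For part 2, every subgraph of a member has a vertex of degree at most some fixed $k$. Removing such vertices one by one gives an orientation with out-degrees at most $k$, which yields the upper bound. By the pigeonhole principle, there is one length $L$ for which the class contains arbitrarily many internally disjoint paths of length $L$ between two vertices. By the closure properties, it contains a graph on $d$ vertices that consists of $\lceil\sqrt{d\log d}\rceil$ such paths, $\lfloor d/(2L)\rfloor$ separate paths on $L$ vertices, and isolated vertices. Part 3 of Theorem 5 applies to this graph. $\square$

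## B Computational Efficiency

The estimator of Section A.2 performs $R$ multivariate least squares fits for each pair of vertices. The number $R$ depends only on $a,b,\varepsilon,L$. The separator $W$ appears only in the analysis, so the exponent of the running time does not depend on $m_L$. The number $\kappa_{L+1}$ does not depend on the data, and it is needed only to a fixed precision because $\varepsilon>\varepsilon_{L+1}$.

The estimator of Section A.3 performs $O(Rd)$ least squares fits and solves the two feasibility problems of Step 3. The first is a linear program. The second is a second-order cone program that, on the event of the proof, is feasible with slack $(2-\sqrt3)\eta_1$, so an approximate solution suffices. If a selection aborts or a program has no solution, the estimator returns the zero matrix. Both estimators therefore run in time polynomial in $n$ and $d$.
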